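# The General-Sum Game Changer Problem: Controlling Coarse Correlated Equilibria with Discrete Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game changer wants to make a pure action profile the unique equilibrium of a normal-form game, at the least $L_1$ cost, using rewards from a finite set $\Omega$. For general-sum games, an efficient solution was known only under the much stronger requirement of strict dominance. We treat coarse correlated equilibrium, which amounts to controlling all no-regret players. For a fixed number $n$ of players and evenly spaced $\Omega$, we give a polynomial-time algorithm with approximation ratio $n/2$. In particular, it is exact for two players. For $n\ge3$ and every $\Omega$ with at least three levels, no smaller constant ratio is possible, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For arbitrary $\Omega$ we obtain ratio $(n+1)/2$. For Nash and correlated equilibrium, even two-player games with $\Omega=\{-1,0,1\}$ admit no constant ratio unless $\mathrm P=\mathrm{NP}$.

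## 1 Introduction

Suppose that an administrator wants $n$ agents to settle on one joint action. She may rewrite their payoffs, but every payoff must be one of finitely many levels, such as grades or wage steps, and she wants to change as little as possible. This is the game changer problem of Han, Wu, Cheng and Zhu [1]. They solve it for two-player zero-sum games. For general-sum games they find the cheapest way to make every target action strictly dominant, and they point out that this need not be optimal for the other solution concepts.

The loss can be large. In Example 3 below, the target is already the only equilibrium, yet dominance requires rewriting almost half of the entries. Dominance is easy to optimize because it treats each player separately. A cheapest redesign lets one player's incentives make up for another's, and this links all the entries together.

We ask for the cheapest game in which the target is the unique coarse correlated equilibrium (CCE). This holds exactly when every no-regret play spends almost all rounds at the target. It also makes the target the unique Nash equilibrium (NE) and the unique correlated equilibrium (CE).

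Our contributions are as follows. Throughout, the target is pure and $n$ is fixed.

- **An optimal algorithm for evenly spaced rewards.** For sets such as $\{0,1\}$, $\{-1,0,1\}$ or any integer range, we give a polynomial-time $n/2$-approximation. It solves the two-player general-sum problem exactly (Theorem 7).
- **Arbitrary rewards.** We obtain ratio $(n+1)/2$ for every finite $\Omega$, and ratio $n/2$ when $n\ge6|\Omega|$ (Theorem 8). Spacing matters: the two-player problem is NP-hard for $\Omega=\{0,2,4,7\}$ (Proposition 13).
- **A matching lower bound.** For every $n\ge3$ and every $\Omega$ with at least three levels, no constant ratio below $n/2$ is possible, assuming the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 10).
- **Nash and correlated equilibria.** For two players and evenly spaced $\Omega$, our output is optimal for NE and CE up to an additive error linear in the number of actions (Proposition 11). For $\Omega=\{-1,0,1\}$, unless $\mathrm P=\mathrm{NP}$, neither concept admits a constant ratio, and for NE the exponent of the additive error cannot be lowered (Theorem 12).

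These results also apply to reward poisoning. For two players and evenly spaced rewards, a defender can compute the exact budget with which an attacker can force all no-regret play onto a chosen profile. An estimate based on dominance can overstate that budget by an unbounded factor.

## 2 Related Work

The closest work is [1]. Earlier papers on game redesign use real-valued rewards. They steer no-regret players by dominance [2], install a unique equilibrium in zero-sum games [3], install strict equilibria that need not be unique [4], or promise payments [5]. Sandomirskiy and Wincelberg [6] characterize the games with a unique pure CCE. Their criterion is our Lemma 2, and our subject is optimization over the discrete games that satisfy it.

Our algorithms use a linear program over local distributions, as in [7]. Thresholds that sum to one come from Lovász's $n/2$-approximation for vertex cover in $n$-partite hypergraphs [8, 9]. Rounding by quantiles is used for metric labeling on a line [10]. The step that gives the exact ratio here is to round payoff differences and then recover the payoffs from them.

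Our lower bound starts from the hardness of partite vertex cover, due to Guruswami, Sachdeva and Saket [11]. A proof of the UGC has recently been posted [12]; we keep the hypothesis explicit. The reduction passes through covering grid points by lines, the partite case of a problem of Guruswami and Sandeep [13]. We need a version that tolerates uncovered points, and prove it by sampling in the style of dense property testing [14]. The game in Theorem 12(b) adapts the satisfiability game of Conitzer and Sandholm [15] to three reward levels.

## 3 Problem Setup

There are $n\ge2$ players with finite action sets $\mathcal A_i$, each of size at least two. Write $\mathcal A=\prod_i\mathcal A_i$. The input lists a rational reward function $R^o$, a finite set $\Omega\subset\mathbb Q$ with $|\Omega|\ge2$, and a target $a^\dagger\in\mathcal A$. For a solution concept $\mathcal S$, define

$$
\mathrm{OPT}_{\mathcal S}=\min\Big\{\|R-R^o\|_1:\ \mathcal S(R)=\{a^\dagger\},\ R_i(a)\in\Omega\text{ for all }i,a\Big\}. \tag{1}
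$$

The norm sums over all players and profiles, and approximation ratios refer to this cost. In [1] the game changer also chooses the target, maximizing a value $V(a^\dagger)$ minus the cost. An exact algorithm for (1) solves that problem by enumerating targets.

**Definition 1 (Coarse Correlated Equilibrium).** A distribution $\mu$ on $\mathcal A$ is a CCE if $\mathbb E_{a\sim\mu}[R_i(b,a_{-i})-R_i(a)]\le0$ for all $i$ and all $b\in\mathcal A_i$. It is a CE if this also holds conditionally on each value of $a_i$ that has positive probability.

Writing sDSE for strict dominant strategy equilibrium, we have

$$\mathrm{OPT}_{\rm NE}\le \mathrm{OPT}_{\rm CE}\le \mathrm{OPT}_{\rm CCE}\le \mathrm{OPT}_{\rm sDSE}<\infty .$$

The *line* of player $i$ through $a$ is $\ell_i(a)=(i,a_{-i})$. Its *anchor* is the entry $R_i(a_i^\dagger,a_{-i})$. Let $D(a)=\{i:a_i\ne a_i^\dagger\}$. Every entry of $R$ is either an anchor or an entry $R_i(a)$ with $i\in D(a)$. The *gap* of player $i$ at $a$ is

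$$d_i(a)=R_i(a_i^\dagger,a_{-i})-R_i(a).$$

It is zero when $i\notin D(a)$.

**Lemma 2 (Uniqueness Criterion, [6]).** *The target is the unique CCE of $R$ if and only if some $\lambda\in\mathbb R_{>0}^n$ satisfies*

$$\sum_i\lambda_i d_i(a)>0\qquad\text{for all }a\ne a^\dagger. \tag{2}$$

*Proof.* Every CCE has $\mathbb E\,d_i\le0$ for all $i$. Under (2), it must therefore be concentrated on $a^\dagger$. A CCE always exists, so (2) is sufficient.

For necessity we use the duality argument of [16]. Maximize $\sum_{a\ne a^\dagger}\mu(a)$ over all vectors $\mu\ge0$ that satisfy the CCE inequalities. By uniqueness the value is zero. Hence there are $y_{i,b}\ge0$ with

$$\sum_{i,b}y_{i,b}\big(R_i(b,a_{-i})-R_i(a)\big)\ge \mathbf 1[a\ne a^\dagger]\qquad\text{for all }a .$$

Write $y_{i,b}=\lambda_i\pi_i(b)$, where $\pi_i$ is a distribution, taken uniform if $\lambda_i=0$. The left side has mean zero for $a\sim\pi_1\times\dots\times\pi_n$. So each $\pi_i$ is concentrated on $a_i^\dagger$. In particular $\pi_i$ is not uniform, so $\lambda_i>0$, and (2) follows. ∎

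Let $\kappa>0$ be the smallest left side in (2). In any sequence of play in which player $i$ has external regret $\mathrm{Reg}_i$, at most $\sum_i\lambda_i\mathrm{Reg}_i/\kappa$ rounds miss the target. Conversely, if there is another CCE, independent draws from it have no regret in the limit and miss the target in a constant fraction of rounds.

**Example 3.** Let $\Omega=\{0,1\}$, $\mathcal A_1=\mathcal A_2=\{0,\dots,m\}$ and $a^\dagger=(0,0)$. Player 1 earns $1$ exactly when $a_1=0$. Player 2 earns $1$ exactly when the two actions are both zero or both nonzero. The gap vectors are $(1,0)$, $(0,1)$ and $(1,-1)$, so (2) holds with $\lambda=(2,1)$. Thus $\mathrm{OPT}_{\rm CCE}=0$, while $\mathrm{OPT}_{\rm sDSE}=m^2+m$.

## 4 Game Changer with Evenly Spaced Rewards

We first develop a relaxation and two rounding tools that apply to every $\Omega$. Discreteness lets us enumerate the weights in (2).

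**Lemma 4 (Candidate Weights).** *For fixed $n$, one can compute in polynomial time a set $\Lambda$ of $|\Omega|^{O(n^2)}$ positive rational vectors such that every $\Omega$-valued game with unique CCE $a^\dagger$ satisfies (2) for some $\lambda\in\Lambda$.*

*Proof.* The hyperplanes $\{\lambda:\lambda\cdot d=0\}$, for nonzero $d\in(\Omega-\Omega)^n$, cut the positive orthant into $|\Omega|^{O(n^2)}$ open cells. We find a point in each cell by inserting the hyperplanes one at a time and solving linear programs. Condition (2) is open in $\lambda$. If it holds somewhere, it holds at a point of an open cell, and hence on that whole cell. ∎

Fix $\lambda$. A *configuration* at $a\ne a^\dagger$ is a tuple $(x_i,u_i)_{i\in D(a)}$ of elements of $\Omega$ with

$$\sum_{i\in D(a)}\lambda_i(x_i-u_i)>0 .$$

Here $x_i$ is a proposed anchor for $\ell_i(a)$, and $u_i$ is a proposed value of $R_i(a)$. The cost of the configuration is $c_a=\sum_{i\in D(a)}|u_i-R_i^o(a)|$.

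The relaxation chooses a distribution $p_\ell$ on $\Omega$ for each line, and a distribution $\mu_a$ on configurations for each $a\ne a^\dagger$. With $x^o_\ell$ the original anchor, it is

$$
\begin{aligned}
\mathrm{LP}(\lambda)=\min\ &\sum_\ell \mathbb E_{x\sim p_\ell}|x-x_\ell^o|+\sum_{a\ne a^\dagger}\mathbb E_{\mu_a}c_a\\
\text{s.t. }&x_i\text{ has law }p_{\ell_i(a)}\text{ under }\mu_a,\quad\text{for all }a\ne a^\dagger,\ i\in D(a).
\end{aligned}\tag{3}
$$

For fixed $n$ this linear program has polynomial size. It is feasible, since we may take every $x_i=\max\Omega$ and every $u_i=\min\Omega$. An optimal game gives a solution made of point masses, so

$$\min_{\lambda\in\Lambda}\mathrm{LP}(\lambda)\le\mathrm{OPT}_{\rm CCE}. \tag{4}$$

For a finitely supported real random variable $Z$, or its law, and for $t\in(0,1]$, define the upper quantile

$$Q_Z(t)=\max\{z:\Pr[Z\ge z]\ge t\}.$$

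It lies in the support of $Z$ and satisfies $\Pr[Z>Q_Z(t)]<t$. It is monotone in $Z$ and commutes with adding a constant. If $t$ is uniform on $(0,1]$, then $Q_Z(t)$ has the law of $Z$. The next two lemmas are standard.

**Lemma 5 (Quantile Coupling).** *For jointly distributed, finitely supported $X$ and $Y$, we have $\int_0^1|Q_X(t)-Q_Y(t)|\,dt\le\mathbb E|X-Y|$.*

*Proof.* Use the identity $|x-y|=\int|\mathbf 1[x\ge z]-\mathbf 1[y\ge z]|\,dz$. Since $Q_X(t)\ge z$ exactly when $t\le\Pr[X\ge z]$, the left side equals $\int|\Pr[X\ge z]-\Pr[Y\ge z]|\,dz$. By the same identity, this is at most $\mathbb E|X-Y|$. ∎

**Lemma 6 (Thresholds).** *For $h\ge2$ there are random variables $\theta_1,\dots,\theta_h$, each uniform on $(0,2/h)$, that sum to one. They form $\lfloor h/2\rfloor$ independent groups.*

*Proof.* Split the indices into pairs, with one triple if $h$ is odd. For each group draw an independent uniform $t\in(0,1)\setminus\{1/2\}$. Give a pair the values $(t,1-t)$. Give the triple the values $(t,\ t+\frac12,\ -2t)$, reduced modulo one; these sum to $3/2$. Each value is uniform on $(0,1)$, and the total is $h/2$. Multiply all values by $2/h$. ∎

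With $\rho=h/2$, every nonnegative function $f$ satisfies

$$\mathbb E f(\theta_i)\le\rho\int_0^1f(t)\,dt. \tag{5}$$

### 4.1 Algorithm A-Even

Assume now that $\Omega$ is an arithmetic progression.

> **Algorithm A-Even**
>
> 1. Solve (3) for each $\lambda\in\Lambda$, and keep a solution of least value.
> 2. Draw $\theta_1,\dots,\theta_n$ from Lemma 6 with $h=n$.
> 3. For each line $\ell$ of each player $i$, set the anchor to $\hat x_\ell=Q_{p_\ell}(\theta_i)$.
> 4. For each $a\ne a^\dagger$ and $i\in D(a)$, set $R_i(a)=\hat x_{\ell_i(a)}-Q_{x_i-u_i}(\theta_i)$, where the quantile is taken under $\mu_a$.

**Theorem 7.** *Fix $n\ge2$. For evenly spaced $\Omega$, one can compute in deterministic polynomial time an $\Omega$-valued game $R$ with unique CCE $a^\dagger$ and*

$$\|R-R^o\|_1\le\frac n2\,\mathrm{OPT}_{\rm CCE}.$$

*In particular, the two-player problem is solved exactly.*

*Proof.* Fix $a\ne a^\dagger$. The constraint in (3) gives $\hat x_{\ell_i(a)}=Q_{x_i}(\theta_i)$ for each $i\in D(a)$.

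*The entries lie in $\Omega$.* This is clear for anchors. Every configuration satisfies $x_i-\max\Omega\le x_i-u_i\le x_i-\min\Omega$. Taking quantiles gives

$$\min\Omega\le Q_{x_i}(\theta_i)-Q_{x_i-u_i}(\theta_i)\le\max\Omega .$$

The middle expression is $R_i(a)$. It is an element of $\Omega$ minus an integer multiple of the spacing, so it belongs to $\Omega$.

*The target is unique.* Step 4 gives $d_i(a)=Q_{x_i-u_i}(\theta_i)$, so $\mu_a(x_i-u_i>d_i(a))<\theta_i$. The thresholds sum to one. By a union bound, some configuration has $x_i-u_i\le d_i(a)$ for all $i\in D(a)$. Therefore

$$\sum_i\lambda_id_i(a)\ge\sum_{i\in D(a)}\lambda_i(x_i-u_i)>0,$$

and Lemma 2 applies.

*The cost is small.* Put $\rho=n/2$. By (5), $\mathbb E|\hat x_\ell-x^o_\ell|\le\rho\,\mathbb E_{p_\ell}|x-x^o_\ell|$. For an entry with $i\in D(a)$, let $X=x_i$ and $Y=x_i-u_i+R^o_i(a)$. Then (5) and Lemma 5 give

$$\mathbb E|R_i(a)-R_i^o(a)|=\mathbb E|Q_X(\theta_i)-Q_Y(\theta_i)|\le\rho\,\mathbb E_{\mu_a}|u_i-R_i^o(a)| .$$

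Summing over all entries and using (4), the expected cost is at most $\rho\,\mathrm{OPT}_{\rm CCE}$.

*Derandomization.* The output depends only on how the thresholds compare with polynomially many tail probabilities. For each group in Lemma 6, these comparisons split the range of its parameter $t$ into polynomially many open intervals. We try one point in every product of such intervals and keep the cheapest output. For fixed $n$ this takes polynomial time. ∎

## 5 Game Changer with Arbitrary Rewards

If $\Omega$ is not evenly spaced, Step 4 above may leave $\Omega$. We instead round only the anchors and complete each profile as cheaply as possible. To bound the cost, the rounded anchors must be compatible with enough of the mass of $\mu_a$.

### 5.1 Algorithm A-Any

> **Algorithm A-Any**
>
> 1. Choose $\lambda$ and solve (3) as in A-Even.
> 2. Let $h=n$ if $n\ge6|\Omega|$, and $h=n+1$ otherwise. Draw $\theta_1,\dots,\theta_h$ from Lemma 6.
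> 3. For each line $\ell$ of each player $i$, set the anchor to $\hat x_\ell=Q_{p_\ell}(\theta_i)$.
> 4. For each $a\ne a^\dagger$, take a cheapest configuration with $x_i\le\hat x_{\ell_i(a)}$ for all $i\in D(a)$. Set $R_i(a)=u_i$ for these players.

**Theorem 8.** *Fix $n\ge2$. For arbitrary finite $\Omega$, problem (1) for CCE has a deterministic polynomial-time approximation with ratio $(n+1)/2$. If $n\ge6|\Omega|$, the ratio is $n/2$.*

*Proof.* Put $\rho=h/2$ and fix $a\ne a^\dagger$. Let $b_i=\mu_a(x_i>\hat x_{\ell_i(a)})$ for $i\in D(a)$, and let $b_i=0$ otherwise. Then $b_i<\theta_i$. The configurations eligible in Step 4 have $\mu_a$-mass at least

$$\sigma=1-\sum_{i=1}^n b_i>0 .$$

So Step 4 is well defined. The chosen configuration has $d_i(a)\ge x_i-u_i$ for $i\in D(a)$, which gives (2).

We claim that

$$\Pr[\sigma\le z]\le\rho z\qquad\text{for all }z\ge0. \tag{6}$$

If $h=n+1$, this follows from $\sigma\ge\theta_{n+1}$.

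If $h=n$, then $\sigma=\sum_i(\theta_i-b_i)$ is a sum of positive terms. Each $b_i$ is a function of $\theta_i$ with at most $|\Omega|$ values. Hence $\theta_i-b_i$ has density at most $\rho|\Omega|$. Choose one player from each of the $r=\lfloor n/2\rfloor\ge3|\Omega|$ independent groups. The simplex $\{s\in\mathbb R_{\ge0}^r:\sum_j s_j\le z\}$ has volume $z^r/r!$, so

$$\Pr[\sigma\le z]\le\frac{(\rho|\Omega|z)^r}{r!}\le\Big(\frac{e|\Omega|}{r}\Big)^r(\rho z)^r\le(\rho z)^r .$$

This proves (6) when $\rho z\le1$, and otherwise (6) is trivial.

Let $\hat c_a$ be the cost of the chosen configuration. If $\hat c_a\ge s$, every eligible configuration costs at least $s$, so $\sigma\le\mu_a(c_a\ge s)$. By (6),

$$\Pr[\hat c_a\ge s]\le\rho\,\mu_a(c_a\ge s).$$

Integrating over $s\ge0$ gives $\mathbb E\hat c_a\le\rho\,\mathbb E_{\mu_a}c_a$. The anchor costs and the derandomization are handled as in Theorem 7. ∎

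## 6 Game Changer with Three or More Players

We now show that the ratio $n/2$ is optimal. Let $H$ be an $n$-partite $n$-uniform hypergraph with given parts $V_1,\dots,V_n$, and let $\tau$ be the size of its smallest vertex cover. We use two results of [11], valid for each fixed $\varepsilon>0$.

- For $n\ge3$, assuming the UGC, it is NP-hard to estimate $\tau$ within a factor $n/2-\varepsilon$.
- For $n\ge4$, it is NP-hard to estimate $\tau$ within a factor $n/2-1+1/(2n)-\varepsilon$.

Vertex weights in the hard instances are removed by the usual rounding and duplication. After adding isolated vertices, we may assume that all parts have the same size $q$. We may also assume $1\le\tau\le q$.

Raising an anchor helps at every profile on its line, so anchors can play the role of vertices. The obstacle is that profiles and lines form a grid, whereas $H$ is arbitrary. We therefore represent each vertex by many randomly chosen lines.

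In the grid $[m]^n$, give each of the $m^{n-1}$ lines $\ell$ of direction $i$ an independent uniform label $\chi(\ell)\in V_i$. Define

$$P=\big\{a\in[m]^n:\ \big(\chi(\ell_1(a)),\dots,\chi(\ell_n(a))\big)\text{ is an edge of }H\big\}.$$

**Lemma 9 (Grid Lemma).** *Let $n\ge3$ and $0<\varepsilon<1$. Put $K=\lceil3nq/\varepsilon\rceil$ and $\beta=q/(qK)^{n+1}$. Suppose that $m\ge nK(qK)^{n+1}$, and put $M=m^{n-1}/q$. With probability at least $9/10$, both of the following hold.*

1. *Some set of at most $(\tau+\varepsilon)M$ lines covers $P$.*
2. *Every set of lines that misses at most $\beta m^n$ points of $P$ has size at least $(\tau-\varepsilon)M$.*

*Proof.* Put $k_i=(qK)^{n+1-i}$ for $0\le i\le n$.

*Lists and updates.* A *list system* assigns a subset $I(\ell)\subseteq V_i$ to each line $\ell$ of each direction $i$. A point $a$ is *bad* if $\prod_i I(\ell_i(a))$ contains an edge of $H$. We say that $t\in[m]$ *blocks* $v\in V_i$ on the line $(i,a_{-i})$ if $v$ forms an edge with members of the lists of the other $n-1$ lines through $(t,a_{-i})$.

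An *update in direction $i$* takes $k_i$ sample values from $[m]$. It replaces the list of each line of direction $i$ by the set of all $v\in V_i$ that no sample blocks on that line. The same samples are used for all lines.

The new lists are determined by the old lists inside the $k_i$ sampled slices, each viewed as a copy of $[m]^{n-1}$. A slice contains $(n-1)m^{n-2}$ lines. So all possible outcomes of an update lie in a family $\mathcal F_i$ of list assignments for direction $i$, which does not depend on $\chi$, and

$$|\mathcal F_i|\le2^{qk_i(n-1)m^{n-2}}\le\exp(m^{n-1}/K^2).$$

*Good labels.* For a fixed $F\in\mathcal F_i$, Hoeffding's inequality shows that

$$\Pr_\ell[\chi(\ell)\in F(\ell)]\le\frac{\mathbb E_\ell|F(\ell)|}{q}+\frac1K \tag{7}$$

fails with probability at most $\exp(-2m^{n-1}/K^2)$. Here $\ell$ is a uniform line of direction $i$. Fix a minimum vertex cover $C$. We require (7) for all $i$, for all $F\in\mathcal F_i$, and for the constant assignments $F=C\cap V_i$. The probability of any failure is at most $2n\exp(-m^{n-1}/K^2)\le2ne^{-nK}<1/10$. Fix labels for which none fails.

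The lines with labels in $C$ cover $P$. By (7) there are at most $(\tau+nq/K)M$ of them, which proves the first statement.

*Decoding a cover.* Let $S$ be a set of lines that misses at most $\beta m^n$ points of $P$. Let $f_i$ be the fraction of lines of direction $i$ that belong to $S$. Set $I_0(\ell)=\emptyset$ for $\ell\in S$, and $I_0(\ell)=\{\chi(\ell)\}$ otherwise. For $i=1,\dots,n$, obtain $I_i$ from $I_{i-1}$ by an update in direction $i$ with fresh independent uniform samples. Let $\beta_i$ be the expected fraction of points that are bad for $I_i$. We claim that

$$\beta_i\le q/k_i\qquad(0\le i\le n). \tag{8}$$

The bad points of $I_0$ are the points of $P$ missed by $S$, so (8) holds for $i=0$. For $i\ge1$, condition on $I_{i-1}$ and fix a line $\ell$ of direction $i$. Let $w_v$ be the fraction of values $t$ that block $v$ on $\ell$. A point of $\ell$ is bad for $I_i$ exactly when its $i$th coordinate blocks some $v\in I_i(\ell)$. The expected fraction of such points is at most $\sum_v w_v(1-w_v)^{k_i}\le q/k_i$. This proves (8).

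Now take a line $\ell\notin S$ of direction $i$. Its list before the $i$th update is $\{\chi(\ell)\}$. It loses $\chi(\ell)$ only if one of the sampled points on it is bad for $I_{i-1}$. The expected fraction of lines of direction $i$ to which this happens is at most $k_i\beta_{i-1}\le1/K$. Inequality (7) holds for every outcome of the update, so

$$\frac{\mathbb E|I_i(\ell)|}{q}\ge1-f_i-\frac2K, \tag{9}$$

where the expectation is over the samples and a uniform line of direction $i$. Later updates do not change these lists.

If $a$ is not bad for $I_n$, the sets $V_i\setminus I_n(\ell_i(a))$ together form a vertex cover of $H$. Average over $a$ and the samples. Using (9) and $\beta_n\le1/K$, we obtain

$$\Big(1-\frac1K\Big)\tau\le\mathbb E\sum_i\big(q-|I_n(\ell_i(a))|\big)\le q\sum_if_i+\frac{2nq}K .$$

Since $\tau\le q$, this gives $|S|=Mq\sum_if_i\ge(\tau-3nq/K)M\ge(\tau-\varepsilon)M$. ∎

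**Theorem 10.** *Fix $n\ge3$ and any $\Omega$ with $|\Omega|\ge3$. Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial-time algorithm approximates $\mathrm{OPT}_{\rm CCE}$ within a constant smaller than $n/2$, even when $R^o$ is $\Omega$-valued. Without the UGC, the same holds for $n\ge4$ with $n/2-1+1/(2n)$ in place of $n/2$.*

*Proof.* Let $\omega-\gamma<\omega<\omega+\delta$ be three consecutive levels of $\Omega$. Apply Lemma 9 with $m=\lceil\delta/\gamma\rceil\, nK(qK)^{n+1}$, so that $\gamma\beta m\ge\delta$. Let $\mathcal A_i=\{0\}\cup[m]$ and $a^\dagger=(0,\dots,0)$, and set

$$R^o_i(a)=\begin{cases}\omega&\text{if }a_i=0\text{ or }a\in P,\\ \omega-\gamma&\text{otherwise.}\end{cases}$$

For fixed $n$, $\Omega$ and $\varepsilon$, this game has size polynomial in $q$. All gaps vanish on $P$. At every other profile $a\ne a^\dagger$, the gaps of the players in $D(a)$ are positive.

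Suppose that the conclusions of Lemma 9 hold. Raising the anchors of a line cover of $P$ to $\omega+\delta$ establishes (2). Hence $\mathrm{OPT}_{\rm CCE}\le\delta(\tau+\varepsilon)M$.

Conversely, let $R$ be feasible, and let $S$ be the set of lines of $[m]^n$ whose anchors exceed $\omega$. Each costs at least $\delta$. By (2), every $a\in P$ has a positive gap. If $S$ misses $a$, some $R_i(a)$ is therefore below $\omega$, at a cost of at least $\gamma$.

If $S$ misses more than $\beta m^n$ points of $P$, the total cost is at least $\gamma\beta m^n\ge\delta qM\ge\delta\tau M$. Otherwise Lemma 9 shows that it is at least $\delta(\tau-\varepsilon)M$. Thus, with probability at least $9/10$,

$$\tau-\varepsilon\le\frac{\mathrm{OPT}_{\rm CCE}}{\delta M}\le\tau+\varepsilon .$$

Since $\tau\ge1$, an approximation with ratio $\alpha$ gives a randomized estimate of $\tau$ within a factor $\alpha(1+\varepsilon)/(1-\varepsilon)$. Take $\varepsilon$ small and apply the results of [11]. ∎

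## 7 Game Changer for Nash and Correlated Equilibria

The games produced above are also feasible for NE and CE. Those concepts can save at most an amount proportional to the number of lines.

**Proposition 11 (Additive Guarantee).** *Let $W=\max\Omega-\min\Omega$. Then*

$$\mathrm{OPT}_{\rm CCE}\le\mathrm{OPT}_{\rm NE}+2W\sum_i|\mathcal A_{-i}| .$$

*For two players and evenly spaced $\Omega$, Algorithm A-Even is therefore within $2W(|\mathcal A_1|+|\mathcal A_2|)$ of both $\mathrm{OPT}_{\rm NE}$ and $\mathrm{OPT}_{\rm CE}$.*

*Proof.* Start from a game that is optimal for NE. Raise every anchor to $\max\Omega$. At each $a\ne a^\dagger$ with $D(a)\ne[n]$, lower one entry $R_i(a)$ with $i\in D(a)$ to $\min\Omega$. This changes at most $2\sum_i|\mathcal A_{-i}|$ entries, each by at most $W$.

All gaps are now nonnegative, and each profile just treated has a positive gap. If $D(a)=[n]$, the entries at $a$ are unchanged. They do not all equal $\max\Omega$, because $a$ was not a Nash equilibrium. So $a$ also has a positive gap, and (2) holds. ∎

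**Theorem 12.** *Let $n=2$ and $\Omega=\{-1,0,1\}$.*

*(a) It is NP-hard to approximate $\mathrm{OPT}_{\rm CE}$ within any constant factor.*

*(b) For each fixed $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}_{\rm NE}\ge(|\mathcal A_1|+|\mathcal A_2|)^{1-\varepsilon}$ from $\mathrm{OPT}_{\rm NE}=0$.*

*Proof.* In both parts the target is $(0,0)$.

(a) We reduce from set cover, which is NP-hard to approximate within any constant [17]. We may assume that every element lies in some set. We may also assume that for distinct elements $e,e'$, some set contains $e$ but not $e'$, since otherwise $e'$ can be deleted.

The columns are $0$ and the sets. The rows are $0$, the elements, and *tests* $(e,S,S')$ for distinct sets $S,S'$ containing $e$. The original rewards are as follows.

- Row $0$ always pays the row player $0$.
- Row $e$ pays her $0$ at sets containing $e$, and $-1$ at all other columns.
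- Test $(e,S,S')$ pays her the same as row $e$, except for $1$ at $S$ and $-1$ at $S'$.
- The column player receives $0$ in column $0$ and in element rows, and $-1$ elsewhere.

Given a cover $\mathcal C$, raise $R_1(0,S)$ to $1$ for each $S\in\mathcal C$, and consider any CE. The deviation to column $0$ shows that set columns occur only with element rows. A test row could thus occur only with column $0$, where row $0$ is better, so test rows do not occur.

Suppose that row $e$ occurs, with conditional column distribution $\nu$. The deviation to row $0$ forces $\nu$ onto sets that contain $e$ and lie outside $\mathcal C$. The tests give $\nu(S)\le\nu(S')$ for all $S,S'\ni e$. So $\nu$ is uniform on all sets containing $e$. One of them is in $\mathcal C$, a contradiction. Hence only $(0,0)$ occurs, and $\mathrm{OPT}_{\rm CE}\le|\mathcal C|$.

Conversely, row $e$ and the uniform distribution on the sets containing $e$ form a Nash equilibrium of $R^o$. Only tests could be profitable deviations. The tests of $e$ earn $0$. A test of $e'\ne e$ pays $1$ on at most one column of the support, and pays $-1$ on a set that contains $e$ but not $e'$.

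This equilibrium survives unless we change an entry $R_1(\cdot,S)$ with $S\ni e$, or an entry $R_2(e,\cdot)$. For each change of the first kind, select $S$. For each change of the second kind, select any set containing $e$. The selected sets form a cover, and each change costs at least $1$. Hence $\mathrm{OPT}_{\rm CE}$ equals the minimum size of a cover.

(b) Take a CNF formula and add the clause $\{z,\neg z\}$ for each variable $z$. We build a symmetric game from $k$ disjoint copies of the formula. The actions are $0$ and, for each copy, its literals and its tests $(l,C)$, where $C$ is a clause and $l\notin C$ is a literal.

- Action $0$ always pays $0$.
- Literal $l$ pays $0$ against literals of its copy other than $\neg l$, and $-1$ otherwise.
- Test $(l,C)$ pays $1$ against $l$, pays $0$ against the other literals of its copy outside $C$, and pays $-1$ otherwise.

Consider an equilibrium in which some player uses a nonzero action. That action earns at least $0$, so the opponent uses a literal. This literal also earns at least $0$, so the first player uses only literals of its copy. The same then holds for the opponent. Both earn $0$, and no literal in one support is the negation of a literal in the other.

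The tests force each strategy $\nu$ to satisfy $\nu(l)\le\nu(C)$ for all $l\notin C$ in that copy. Hence both supports meet every clause, including each $\{z,\neg z\}$. Neither support can then contain both $z$ and $\neg z$, so each is a satisfying assignment. Thus $\mathrm{OPT}_{\rm NE}=0$ if the formula is unsatisfiable.

If the formula is satisfiable, then in each copy it is an equilibrium for both players to mix uniformly over a satisfying assignment. Destroying it requires changing a payoff earned against a literal of that copy. These entries are disjoint for different copies, so $\mathrm{OPT}_{\rm NE}\ge k$. The number of actions is at most $k$ times a polynomial in the size of the formula. A large enough polynomial $k$ gives the claim. ∎

## 8 Appendix

### 8.1 Two Players with Unevenly Spaced Rewards

**Proposition 13.** *For $n=2$ and $\Omega=\{0,2,4,7\}$, computing $\mathrm{OPT}_{\rm CCE}$ is NP-hard, even when $R^o$ is $\Omega$-valued.*

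*Proof.* Let $G=(V,E)$ be a graph with vertex cover number $\tau$, and orient its edges arbitrarily. Both players have actions $\{0\}\cup V\cup T$, where $|T|=4|V|+1$. The target is $(0,0)$. For $v\in V$, $(u,v)\in E$ and $t\in T$, the payoff pairs are

$$
\begin{gathered}
R^o(0,0)=(2,2),\quad R^o(0,v)=(2,0),\quad R^o(v,0)=(0,2),\quad R^o(v,v)=(7,0),\\
R^o(u,v)=(2,2),\quad R^o(0,t)=(7,0),\quad R^o(t,t)=(2,4).
\end{gathered}
$$

All other entries are zero. The gap vectors are $(-5,2)$ at $(v,v)$, $(0,0)$ at edges, and $(5,-4)$ at $(t,t)$. At every other profile off the target, the gap vector is nonnegative and nonzero. We show that $\mathrm{OPT}_{\rm CCE}=3|V|+\tau$.

For each $v$ in a minimum cover, raise both anchors $R_1(0,v)$ and $R_2(v,0)$ to $4$, at total cost $4$. For every other $v$, lower $R_1(v,v)$ to $4$, at cost $3$. The gap vectors at $(v,v)$ become $(-3,4)$ and $(-2,2)$, respectively. Condition (2) now holds with $\lambda=(9,10)$.

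Conversely, an optimal game costs at most $4|V|$. So for some $t$, the four entries that define the gaps at $(t,t)$ are unchanged. This forces $5\lambda_1>4\lambda_2$ in (2).

Consider the four entries that define the gaps at $(v,v)$. Spending at most $2$ on them gives at best $(-3,2)$ or $(-5,4)$, and both violate (2). Spending exactly $3$ means changing only $R_1(v,v)$, which leaves both anchors as they were. Let $S$ be the set of vertices on which at least $4$ is spent. Each edge that $S$ misses requires a change in its own cell. The total cost is therefore at least $3|V|+|S|$ plus the number of missed edges, which is at least $3|V|+\tau$. ∎

### 8.2 Two Reward Levels

**Proposition 14.** *Fix $n\ge4$ and $|\Omega|=2$. Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\mathrm{OPT}_{\rm CCE}$ within a constant smaller than $(n-1)/2$.*

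*Proof.* Rescale to $\Omega=\{0,1\}$. Apply Lemma 9 in dimension $n-1$ to obtain $P\subseteq[m]^{n-1}$. Each player $i<n$ has actions $\{0\}\cup[m]$ and earns $1$ exactly when $a_i=a_n=0$. Player $n$ has actions $\{0,1\}$ and earns $1$ exactly when $a_n=0$ or $a_{-n}\in P$. The target is $(0,\dots,0)$.

All gaps are nonnegative. Off the target, the gap vector vanishes exactly on $P\times\{1\}$. Such a profile $a$ gains a positive gap only if we raise the anchor of one of its first $n-1$ lines or lower $R_n(a)$. Raising the anchors of a line cover of $P$ establishes (2). The proof of Theorem 10 now applies in dimension $n-1$, with $\gamma=\delta=1$. ∎

Under these assumptions, the optimal ratio is therefore within $1/2$ of $n/2$ for every $\Omega$. It equals $n/2$ whenever $|\Omega|\ge3$ and either $\Omega$ is evenly spaced or $n\ge6|\Omega|$. We do not determine its exact value for two levels with $n\ge3$, or for uneven levels with $n<6|\Omega|$.
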